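# Sparsity and (Bucket) Ranking: the Minimax Rate of Distortion Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on the rankings of $n$ items can be summarized by an ordered partition of the items into buckets, at a price measured by a mass transportation distortion. Achab, Korba and Clémençon (2019) bounded the excess of distortion of the bucket order learnt from $N$ rankings by empirical minimization. Their bound does not improve when the distribution is sparse, that is, when the optimal distortion $D$ is small. We determine the minimax excess of distortion up to universal constants, for every bucket shape, every $N$ and every level $D\ge1$, and we show that empirical minimizers attain it without knowing $D$. With two equal buckets the rate is $n^{1/2}D^{3/4}/\sqrt N+n\sqrt D/N$, where the earlier explicit bound is of order $n^{5/2}/\sqrt N$. In the absence of sparsity, we obtain the exact asymptotic minimax constant when one bucket contains almost all the items. We also remove a factor exponential in $n^2$ from the known fast rate, and prove that the resulting bound is sharp for empirical minimizers.

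## 1. Introduction

Preference data are hard to summarize, since a distribution on the rankings of $n$ items has $n!-1$ parameters. A population often agrees on a coarse order, however, while disagreeing about the details. Achab, Korba and Clémençon (2019) built a dimensionality reduction method on this observation. It splits the items into ordered buckets and retains only the variability inside the buckets. The loss of information, called distortion, is a Wasserstein distance, and the buckets are learnt by minimizing its empirical version.

Their main theorem bounds the excess of distortion of this procedure. Two questions remain. The first is the correct dependence on the number of items and on the bucket sizes. The second is the role of sparsity. The method is meant for distributions of small optimal distortion, yet its guarantee is no better for these than for the uniform distribution.

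We answer both questions with matching upper and lower bounds. The rate is governed by an explicit function of the optimal distortion and of the bucket sizes, which counts, roughly, the pairs of items whose membership in a common bucket can be in doubt. The main idea of the upper bound is that a single observed ranking already shows which items can be misplaced: those it puts near the edge of a bucket.

Section 2 sets out the framework and discusses earlier work. Section 3 states the results, Section 4 evaluates the rate on particular shapes, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries - Background

A ranking of $[n]=\{1,\dots,n\}$ is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. For $\Sigma\sim P$, set $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$ and $w_{i,j}=p_{i,j}-p_{j,i}$, so that $w_{i,i}=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants only.

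### 2.1 Bucket Orders and Distortion

Fix a *shape* $\lambda=(\lambda_1,\dots,\lambda_K)$ of $K\ge2$ positive integers with sum $n$. A *bucket order* of this shape is an ordered partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $[n]$ with $\#\mathcal C_k=\lambda_k$. Their set is denoted by $\mathbf C_\lambda$. The *label* $c(i)$ is the index of the bucket containing $i$.

The ranks are cut into consecutive *blocks* $B_1,\dots,B_K$ of sizes $\lambda_1,\dots,\lambda_K$. A ranking $\sigma$ thus induces the bucket order $\mathcal C^\sigma$ with buckets $\sigma^{-1}(B_k)$. Set
$$R(\mathcal C)=\{(i,j):c(i)<c(j)\},\qquad \kappa=\#R(\mathcal C),\qquad m=n-\max_k\lambda_k .$$
We have $\kappa=\frac12\sum_k\lambda_k(n-\lambda_k)$, and every pair of $R(\mathcal C)$ has an item outside the largest bucket. Hence $mn/2\le\kappa\le mn$.

Let $d(\sigma,\mathcal C)$ be the number of pairs $(i,j)\in R(\mathcal C)$ *violated* by $\sigma$, meaning that $\sigma(j)<\sigma(i)$. The *distortion* of $\mathcal C$ is
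$$\Lambda_P(\mathcal C)=\mathbb E\,d(\Sigma,\mathcal C)=\sum_{(i,j)\in R(\mathcal C)}p_{j,i}.$$
Achab et al. (2019) show that it is the Wasserstein distance, with Kendall's $\tau$ as cost, from $P$ to the set of distributions that never violate $\mathcal C$. We write
$$\Lambda_P^*=\min_{\mathcal C\in\mathbf C_\lambda}\Lambda_P(\mathcal C),\qquad \mathcal E_P(\mathcal C)=\Lambda_P(\mathcal C)-\Lambda^*_P .$$
Given i.i.d. rankings $\Sigma_1,\dots,\Sigma_N\sim P$, let $\widehat\Lambda_N(\mathcal C)=\frac1N\sum_sd(\Sigma_s,\mathcal C)$. Throughout, $\widehat{\mathcal C}$ is any minimizer of $\widehat\Lambda_N$ over $\mathbf C_\lambda$.

### 2.2 Displacements and Exchanges

Two elementary facts are used repeatedly. The first is a variant of the footrule inequality of Diaconis and Graham (1977).

**Lemma 1.** *For all $\sigma$ and $\mathcal C$, we have $\sum_i\operatorname{dist}(\sigma(i),B_{c(i)})\le2\,d(\sigma,\mathcal C)$.*

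For a skew-symmetric matrix $w$, let $G_w(\mathcal C)=\sum_{(i,j)\in R(\mathcal C)}w_{i,j}$. For the matrix associated with $P$, we have $\Lambda_P=(\kappa-G_w)/2$.

Call $w$ *monotone for $\sigma$* if $\sigma(y)<\sigma(x)$ implies $w_{y,z}\ge w_{x,z}$ for all $z$. The distribution $P$ is *strictly and strongly stochastically transitive* if its matrix is monotone for some $\sigma$ and has no zero off the diagonal. The second fact is the exchange argument of Achab et al. (2019).

**Lemma 2.** *If $c(x)<c(y)$, exchanging $x$ and $y$ adds $\sum_z\mu_z(w_{y,z}-w_{x,z})$ to $G_w(\mathcal C)$. Here $\mu_z=1$ if $c(z)\in\{c(x),c(y)\}$, $\mu_z=2$ if $c(x)<c(z)<c(y)$, and $\mu_z=0$ otherwise. In particular, if $w$ is monotone for $\sigma$, then $\mathcal C^\sigma$ maximizes $G_w$.*

### 2.3 Related Work

After cancelling an approximation term common to both sides, the main theorem of Achab et al. (2019) states that, with probability at least $1-\delta$,
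$$\mathcal E_P(\widehat{\mathcal C})\le4\,\mathbb E\mathcal R_N(\lambda)+\kappa\sqrt{\frac{2\log(1/\delta)}N},\qquad \mathcal R_N(\lambda)\le\kappa\sqrt{\frac{2\log\#\mathbf C_\lambda}N},\tag{1}$$
where $\mathcal R_N(\lambda)$ is a Rademacher average. For fixed $\delta$, this bound is at least of order $\kappa/\sqrt N$, whatever $P$ is. If $P$ is strictly and strongly stochastically transitive and $\min_{i\neq j}|p_{i,j}-1/2|\ge h$, they also obtain
$$\mathcal E_P(\widehat{\mathcal C})\le2^{\binom n2+1}\,\frac{n^2\log(\#\mathbf C_\lambda/\delta)}{hN}.\tag{2}$$
We know of no later improvement of (1) or (2) for general shapes. Clémençon and Irurozki (2026) pursue the transportation approach with a different summary, a mixture of local medians.

Two extreme shapes have been studied separately. For $\lambda=(1,\dots,1)$, the problem is Kemeny aggregation, where the order $N^{-1/2}$ is minimax (Korba et al., 2017). It is then also a median problem in $\ell_1$. Following Indyk (1999), Carmel and Krauthgamer (2025, 2026) showed that uniform sampling gives relative error $\varepsilon$ in such problems, ultimately with $O(\varepsilon^{-2})$ samples. We claim no novelty for this shape, and Section 4 shows that no such guarantee holds for large buckets. For $\lambda=(1,n-1)$, one selects a Borda winner. A factor $\log n$ in the sample complexity of the related winner prediction problem appears in Bhattacharyya and Dey (2015).

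Rates that depend on the optimal risk are classical in classification (Devroye and Lugosi, 1995; Boucheron et al., 2005). Our upper bound borrows the exponential moment of Catoni (2007) and the idea of a prior built from part of the sample (Ambroladze et al., 2007; Negrea et al., 2019). The lower bounds rest on testing arguments in the manner of Le Cam and Assouad, and on a Vitali covering.

## 3. Empirical Distortion Minimization - Minimax Rates and Model Selection

Let $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$ be the sorted bucket sizes. For $D\ge0$, define
$$I(D)=\sum_{k\le\min(\lceil D\rceil,K)}\binom{\lambda_{(k)}}2,\qquad W(D)=m\sqrt{I(D)}\,\log\Big(1+\frac{\sqrt D}m\Big),$$
$$\psi_N(D)=\min\left\{\kappa,\ \frac D{\sqrt N}+\sqrt{\frac{D\,W(D)}N}+\frac{W(D)}N\right\}.$$
Thus $I(D)$ is the number of pairs inside the $\lceil D\rceil$ largest buckets. The three functions are nondecreasing.

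**Theorem 3** (Upper bound). *For every shape $\lambda$, every $N\ge1$ and every distribution $P$,*
$$\mathbb E\,\mathcal E_P(\widehat{\mathcal C})\lesssim\psi_N(\Lambda_P^*).$$

No transitivity or noise condition is required. To assess this bound, consider the minimax excess of distortion
$$\mathcal M_N(\lambda,D)=\inf_{\widetilde{\mathcal C}}\ \sup_{P:\ \Lambda_P^*\le D}\mathbb E\,\mathcal E_P(\widetilde{\mathcal C}),$$
where the infimum is over all, possibly randomized, estimators with values in $\mathbf C_\lambda$.

**Theorem 4** (Minimax rate). *For every shape $\lambda$, every $N\ge1$ and every $D\in[1,\kappa]$,*
$$\mathcal M_N(\lambda,D)\asymp\psi_N(D).$$
*This remains true if the supremum is restricted to strictly and strongly stochastically transitive distributions.*

**Remark** (Reading the rate). Take two equal buckets. Shuffling $r$ items around the cut costs a distortion of order $r^2$, so about $\sqrt D$ items can be in doubt. Moving one of them changes its relation with about $n$ others. This explains $W(D)\asymp n\sqrt D$. The logarithm in $W$ matters only when $D$ is much larger than $m^2$, where many items compete for the $m$ places outside the largest bucket.

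**The distribution-free case.** The choice $D=\kappa$ leaves $P$ unconstrained, and Theorem 4 gives
$$\mathcal M_N(\lambda,\kappa)\asymp\kappa\min\Big\{1,\sqrt{\log(2n/m)/N}\Big\}.$$
Here the constant can be made explicit.

**Theorem 5** (Sharp constant). *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_P(\widehat{\mathcal C})\le\kappa\sqrt{\frac{\log(2n/m)}{2N}}+\kappa\sqrt{\frac{2\log(1/\delta)}N}.$$
*The first term alone bounds $\mathbb E\,\mathcal E_P(\widehat{\mathcal C})$. Moreover, along any sequence of shapes and sample sizes with $m/n\to0$ and $\log(n/m)/N\to0$,*
$$\mathcal M_N(\lambda,\kappa)=(1+o(1))\,\kappa\sqrt{\frac{\log(n/m)}{2N}}.$$

For $K$ equal buckets, this already divides the explicit complexity term in (1) by a factor of order $\sqrt{n\log K}$.

**Choosing among shapes.** The oracle inequality of Achab et al. (2019) has a remainder proportional to the number of candidate shapes, which can reach $2^{n-1}$. The argument behind Theorem 5 removes this dependence. Write $\kappa_{\mathcal C}=\#R(\mathcal C)$.

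**Proposition 6** (Oracle inequality). *Let $\delta\in(0,1)$ and $\operatorname{pen}(\mathcal C)=\kappa_{\mathcal C}\sqrt{\log(n^2/(\kappa_{\mathcal C}\delta))/N}$. Let $\widetilde{\mathcal C}$ minimize $\widehat\Lambda_N+\operatorname{pen}$ over any family $\mathbf F$ of bucket orders with at least two buckets, of arbitrary shapes. With probability at least $1-\delta$,*
$$\Lambda_P(\widetilde{\mathcal C})\le\min_{\mathcal C\in\mathbf F}\{\Lambda_P(\mathcal C)+2\operatorname{pen}(\mathcal C)\}.$$

**The low-noise case.** Both $2^{\binom n2}$ and $\#\mathbf C_\lambda$ can be removed from (2).

**Theorem 7** (Fast rates). *(i) Let $P$ be strictly and strongly stochastically transitive with $\min_{i\ne j}|p_{i,j}-1/2|\ge h>0$. For every shape and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_P(\widehat{\mathcal C})\lesssim\frac{n^2\log(e/\delta)}{hN}.$$
*(ii) Let $\lambda=(n/2,n/2)$, $h\le1/4$ and $1\le h\sqrt N\le n/1280$. For some $P$ satisfying the assumptions of (i), we have $\mathcal E_P(\widehat{\mathcal C})\gtrsim n^2/(hN)$ with probability at least $1/80$.*

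Part (ii) concerns empirical minimizers only. Cutting the empirical majority ranking fails with a probability that is exponentially small in $Nh^2$ once $Nh^2$ exceeds a multiple of $\log n$ (Korba et al., 2017).

## 4. Illustration on Particular Shapes

The table gives the order of the minimax rate for $1\le D\le\kappa$.

| Shape | $W(D)$ | $\mathcal M_N(\lambda,D)$ |
|---|---|---|
| $(1,\dots,1)$ | $0$ | $D/\sqrt N$ |
| $(n/2,n/2)$, $n\geq4$ | $n\sqrt D$ | $n^{1/2}D^{3/4}/\sqrt N+n\sqrt D/N$ |
| $K$ buckets of size $b\ge2$, with $D\le K$ | $bD$ | $D\big(\sqrt{b/N}+b/N\big)$ |
| $(1,n-1)$, $n\geq3$ | $n\log(2D)$ | $\min\{n,\ \sqrt{nD\log(2D)/N}+n\log(2D)/N\}$ |

With two equal buckets and $D=n$, the rate is $n^{5/4}/\sqrt N+n^{3/2}/N$, against $n^{5/2}/\sqrt N$ for the explicit form of (1).

The table also separates bucket ranking from consensus ranking. For $\varepsilon$ below a universal constant, an expected excess of at most $\varepsilon D$ takes $N\asymp\varepsilon^{-2}$ rankings with singleton buckets. It takes $N\asymp\varepsilon^{-2}n/\sqrt D$ rankings with two equal buckets.

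## 5. Conclusion

Empirical distortion minimization is minimax optimal up to universal constants, for every shape and every sparsity level $D\ge1$. For $D<1$ the upper bound remains valid, but we do not claim that it is sharp. The results are statistical and leave aside the cost of computing $\widehat{\mathcal C}$. It would be natural to seek the corresponding rates when only pairwise comparisons are observed.

## Appendix A - Technical Proofs

For an ordered pair $u=(i,j)$ of distinct items, let $\pi_u=p_{j,i}$ be its probability of violation and $\widehat\pi_u$ the empirical frequency. Set $\xi_u=\pi_u-\widehat\pi_u$.

### Proof of Lemma 1

Let $k=c(i)$ and $t=\max B_k$, and suppose that $\sigma(i)=t+x$ with $x\ge1$. Among the $t+x-1$ items ranked before $i$, at most $t-1$ have a label $\le k$. So $i$ belongs to at least $x$ violated pairs. The case $\sigma(i)<\min B_k$ is symmetric. Summing over $i$ counts each violated pair at most twice. ∎

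### Proof of Lemma 2

Write $G_w(\mathcal C)=\sum_{i<j}w_{i,j}\operatorname{sgn}(c(j)-c(i))$. For $z\notin\{x,y\}$, the joint contribution of the pairs $\{x,z\}$ and $\{y,z\}$ changes by
$$(w_{y,z}-w_{x,z})\big[\operatorname{sgn}(c(z)-c(x))-\operatorname{sgn}(c(z)-c(y))\big]=\mu_z(w_{y,z}-w_{x,z}).$$
The contribution of $\{x,y\}$ changes by $2w_{y,x}$, which accounts for the terms $z=x$ and $z=y$.

If $w$ is monotone for $\sigma$, exchanging a pair violated by $\sigma$ does not decrease $G_w$, and it strictly increases $\sum_ic(i)\sigma(i)$. Repeated exchanges therefore end at $\mathcal C^\sigma$. ∎

### Proof of Theorem 3

Fix an optimal $\mathcal C^*$, with labels $c^*$, and let $\widehat c$ be the labels of $\widehat{\mathcal C}$. Put $D=\Lambda_P^*$, $I=I(D)$ and $W=W(D)$. The bound $\mathcal E_P\le\kappa$ is trivial. If $D=0$, then $\widehat{\mathcal C}=\mathcal C^{\Sigma_1}=\mathcal C^*$ almost surely, so assume $D>0$. We shall often use
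$$\mathbb E\widehat\Lambda_N(\widehat{\mathcal C})\le\mathbb E\widehat\Lambda_N(\mathcal C^*)=D.\tag{3}$$

We first locate the buckets in which $\widehat{\mathcal C}$ can differ from $\mathcal C^*$. For an interval $J$ of labels, let $d_J(\sigma)$ count the pairs of $R(\mathcal C^*)$ that have both labels in $J$ and are violated by $\sigma$. For a finite list $S$ of rankings, of any length, let $F(S)$ be the union of all intervals $J$ such that
$$\sum_{\sigma\in S}d_J(\sigma)\ge N\,\#J/4 .$$
The set $F(S)$ does not depend on the order of $S$, and it grows when rankings are added. Extend the sample to $2N$ i.i.d. rankings, and put $F=F(\Sigma_1,\dots,\Sigma_N)$ and $F'=F(\Sigma_1,\dots,\Sigma_{2N})$.

**Lemma 8.** *If $\widehat{\mathcal C}_k\ne\mathcal C^*_k$, then $k\in F$. Moreover, $\mathbb E\sum_{k\in F'}(\lambda_k-1)^2\le34I$.*

*Proof.* Call $l\in\{0,\dots,K\}$ a common cut if the first $l$ buckets of $\widehat{\mathcal C}$ and of $\mathcal C^*$ have the same union. Take consecutive common cuts $l<k\le l'$ and set $J=\{l+1,\dots,l'\}$. Since $\widehat{\mathcal C}_k\ne\mathcal C_k^*$, we have $\#J\ge2$. Both bucket orders give the labels of $J$ to the same set $X$ of items. Let $\rho$ be the number of pairs in $X$ that they order strictly and in opposite ways.

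List $X$ lexicographically, once by $(c^*(i),\widehat c(i),i)$ and once by $(\widehat c(i),c^*(i),i)$. The two lists disagree on exactly $\rho$ pairs, so they are joined by $\rho$ adjacent transpositions. Each transposition changes the underlying set of only one prefix. The prefixes at the $\#J-1$ inner cuts differ, so $\rho\ge\#J-1\ge\#J/2$.

Define $\widehat d_J$ like $d_J$, with $\widehat{\mathcal C}$ in place of $\mathcal C^*$. Then $d_J+\widehat d_J\ge\rho$ pointwise. Replacing the buckets of $\widehat{\mathcal C}$ indexed by $J$ with those of $\mathcal C^*$ affects only pairs inside $X$. By minimality of $\widehat{\mathcal C}$, we thus have $\sum_{s\le N}\widehat d_J(\Sigma_s)\le\sum_{s\le N}d_J(\Sigma_s)$. Hence $\sum_{s\le N}d_J(\Sigma_s)\ge N\rho/2\ge N\#J/4$, and $k\in F$.

For the second claim, take a minimal subfamily of the intervals defining $F'$ that still covers $F'$. Each label lies in at most two of them, so
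$$\#F'\le\frac8N\sum_{s\le2N}d(\Sigma_s,\mathcal C^*),\qquad\text{and}\qquad\mathbb E\#F'\le16D .$$
The $\lceil D\rceil$ largest buckets contribute at most $2I$ to $\sum_k(\lambda_k-1)^2$. Any other bucket contributes at most $2I/\lceil D\rceil$. The expected total over $F'$ is at most $2I+32I$. ∎

The set $F$ depends on the whole sample. The next lemma shows that it can nevertheless be used inside an exponential moment. For $0<\eta\le1/2$, let
$$Z_u=N\big[(1-e^{-\eta})\pi_u-\eta\widehat\pi_u\big].$$

**Lemma 9.** *For every pair $u$, label $k$, index $s\le N$ and function $f\ge0$,*
$$\mathbb E\big[f(\Sigma_s)\,\mathbb I\{k\in F\}\,e^{Z_u}\big]\le4\,\mathbb E\big[f(\Sigma_1)\,\mathbb I\{k\in F'\}\big].$$

*Proof.* By symmetry take $s=1$. Define the probability distribution
$$Q(\sigma)=P(\sigma)\,\frac{\exp(-\eta\,\mathbb I\{\sigma\text{ violates }u\})}{1-(1-e^{-\eta})\pi_u}.$$
Since $e^x\le1/(1-x)$ for $x<1$, we have $e^{Z_u}\le dQ^{\otimes N}/dP^{\otimes N}$. The denominator above is at least $e^{-\eta}\ge1/2$, so $Q\le2P$. The left-hand side of the lemma is therefore at most
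$$2\sum_\sigma P(\sigma)f(\sigma)\;Q^{\otimes(N-1)}\{k\in F(\sigma,\cdot)\}.$$
Generate each of $\Sigma_2,\dots,\Sigma_{2N}$ from $Q$ or from the distribution $2P-Q$, according to a fair coin. With probability at least $1/2$, at least $N-1$ of them come from $Q$. Since $F(\cdot)$ grows with its argument,
$$Q^{\otimes(N-1)}\{k\in F(\sigma,\cdot)\}\le2\,\mathbb P\{k\in F(\sigma,\Sigma_2,\dots,\Sigma_{2N})\}.$$
This proves the lemma. ∎

**Step 1: penalties read from one ranking.** Let $\Delta=\{i:\widehat c(i)\ne c^*(i)\}$ and $\ell_i=\lambda_{c^*(i)}-1$. Suppose $I>0$. We construct functions $\varphi_i\ge0$ on $\mathfrak S_n$ such that
$$\Phi:=\frac1N\sum_{s\le N}\mathbb E\sum_{i\in\Delta}\ell_i\varphi_i(\Sigma_s)\lesssim W,\qquad\Psi:=\mathbb E\sum_{i:\,c^*(i)\in F'}\ell_ie^{-\varphi_i(\Sigma_1)}\lesssim W.\tag{4}$$
Define the depth $x_i(\sigma)=\operatorname{dist}(\sigma(i),[n]\setminus B_{c^*(i)})$, and let $a_k(\sigma)$ be the number of items of $\mathcal C_k^*$ ranked outside $B_k$. For every $\beta>0$,
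$$\sum_{i\in\Delta}x_i(\sigma)\le2d(\sigma,\widehat{\mathcal C}),\qquad\sum_ka_k(\sigma)^2\le8d(\sigma,\mathcal C^*),\qquad\sum_{i\in\mathcal C^*_k}e^{-\beta x_i(\sigma)}\le a_k(\sigma)+\frac2\beta.\tag{5}$$
The first inequality is Lemma 1 for $\widehat{\mathcal C}$, since $B_{\widehat c(i)}$ is disjoint from $B_{c^*(i)}$ when $i\in\Delta$. The second is Lemma 1 for $\mathcal C^*$, since $a$ distinct ranks outside a block have total distance at least $a^2/4$ from it. The third holds because a block has at most two ranks at each depth $\ge1$.

*Case $D\le m^2$.* Put $t=\sqrt{I/D}$ and $\varphi_i=tx_i/\ell_i$, with $\varphi_i=0$ if $\ell_i=0$. By (3) and (5), $\Phi\le2\sqrt{ID}$. By (5), Lemma 8 and the Cauchy–Schwarz inequality,
$$\Psi\le\mathbb E\sum_{k\in F'}\Big[(\lambda_k-1)a_k(\Sigma_1)+\frac{2(\lambda_k-1)^2}t\Big]\le\sqrt{34I\cdot8D}+68\sqrt{ID}.$$
In this case $W\ge(\log2)\sqrt{ID}$, so (4) follows.

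*Case $D>m^2$.* Put $\varphi_i=\log(D/m^2)+mx_i/D$. We have $\ell_i\le\sqrt{2I}$. Let $k_0$ index a largest bucket. An item of $\Delta$ lies outside $\mathcal C^*_{k_0}$ or outside $\widehat{\mathcal C}_{k_0}$, so $\#\Delta\le2m$. By (3) and (5),
$$\Phi\le\sqrt{2I}\,\big(2m\log(D/m^2)+2m\big).$$
There are $m$ items outside $\mathcal C_{k_0}^*$, and $a_{k_0}\le m$. The last inequality of (5), applied to $k_0$, gives
$$\Psi\le\sqrt{2I}\,\frac{m^2}D\Big(2m+\frac{2D}m\Big)\le4m\sqrt{2I}.$$
Since $1+\log(D/m^2)\lesssim\log(1+\sqrt D/m)$, we again obtain (4).

**Step 2: pairs inside the optimal buckets.** Let $T$ be the set of ordered pairs of distinct items with the same label $c^*$, and let $\widehat T=T\cap R(\widehat{\mathcal C})$. We show that
$$\mathbb E\#\widehat T\lesssim W,\qquad\mathbb E\sum_{u\in\widehat T}\xi_u\lesssim\sqrt{\frac{DW}N}+\frac WN.\tag{6}$$
If $I=0$, then $T$ is empty, so suppose $I>0$.

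Each $u\in\widehat T$ has an endpoint $i\in\Delta$, and then $c^*(i)\in F$ by Lemma 8. An item $i$ is an endpoint of $2\ell_i$ pairs of $T$, and of at most $\ell_i$ pairs of $\widehat T$. The inequality $1+z\le\varphi+e^{z-\varphi}$ gives, for any reals $z_u$ and any $s\le N$,
$$\sum_{u\in\widehat T}(1+z_u)\le\sum_{i\in\Delta}\ell_i\varphi_i(\Sigma_s)+\sum_{i:\,c^*(i)\in F}e^{-\varphi_i(\Sigma_s)}\sum_{u\in T,\ u\ni i}e^{z_u}.$$
Average over $s$ and take expectations. The choice $z_u=0$ gives $\mathbb E\#\widehat T\le\Phi+2\Psi$. The choice $z_u=Z_u$, with Lemma 9, gives $\mathbb E\sum_{u\in\widehat T}Z_u\le\Phi+8\Psi$.

Now $1-e^{-\eta}\ge\eta/(1+\eta)$, so that $\xi_u\le\eta\widehat\pi_u+(1+\eta)Z_u/(\eta N)$. With (3) and (4), this yields
$$\mathbb E\sum_{u\in\widehat T}\xi_u\lesssim\eta D+\frac W{\eta N}.$$
Taking $\eta=\min\{1/2,\sqrt{W/(DN)}\}$ proves (6).

**Step 3: the remaining pairs.** By (3),
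$$\mathbb E\,\mathcal E_P(\widehat{\mathcal C})\le\sum_u\mathbb E\big[\xi_u\,\mathbb I\{u\in R(\widehat{\mathcal C})\}\big].$$
The ordered pairs split into $T$, the set $R^*=R(\mathcal C^*)$, and the set $R^-$ of reversals of pairs of $R^*$. Since $\mathbb E\xi_u^2=\pi_u(1-\pi_u)/N$, the sum of $\mathbb E\xi_u^2$ over $R^*$ is at most $D/N$, and so is the sum over $R^-$.

Let $\widehat\rho=\#(R^-\cap R(\widehat{\mathcal C}))$. Every ranking violates either a pair or its reversal, so $\widehat\rho\le\widehat\Lambda_N(\widehat{\mathcal C})+\widehat\Lambda_N(\mathcal C^*)$ and $\mathbb E\widehat\rho\le2D$. By Cauchy–Schwarz, $R^-$ contributes at most $\sqrt{2D\cdot D/N}$.

For $u\in R^*$, we may replace the indicator by $-\mathbb I\{u\notin R(\widehat{\mathcal C})\}$, because $\xi_u$ is centered. Both $R^*$ and $R(\widehat{\mathcal C})$ have $\kappa$ elements, so $\#(R^*\setminus R(\widehat{\mathcal C}))=\widehat\rho+\#\widehat T$. By Cauchy–Schwarz again, $R^*$ contributes at most $\sqrt{(2D+\mathbb E\#\widehat T)D/N}$.

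Together with (6), these two bounds complete the proof. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 3. For $D\ge1$ we have $D\le2\lfloor D\rfloor$ and $I(D)\le2I(\lfloor D\rfloor)$, hence $\psi_N(D)\lesssim\psi_N(\lfloor D\rfloor)$. We may therefore assume that $D$ is an integer. Write $I=I(D)$, $W=W(D)$ and $\mathcal M=\mathcal M_N(\lambda,D)$.

**Step 1: $\mathcal M\gtrsim D/\sqrt N$.** For an interval $J$ of ranks, let $\kappa_J$ count its pairs that lie in different blocks. Start from two adjacent ranks in different blocks, and add one rank at a time. A step increases $\kappa_J$ by at most $\#J\le\kappa_J+1\le2\kappa_J$. Hence some $J$ satisfies $D/3\le\kappa_J\le D$.

Let $\tau$ reverse $J$ and fix the other ranks, and put $P_\theta=(\frac12+\theta)\delta_{\rm id}+(\frac12-\theta)\delta_\tau$. For $i<j$, we have $w_{i,j}=2\theta$ if $i,j\in J$, and $w_{i,j}=1$ otherwise. This matrix is monotone for ${\rm id}$ when $\theta\ge0$, and for $\tau$ when $\theta\le0$. By Lemma 2, $\Lambda^*_{P_\theta}=(\frac12-|\theta|)\kappa_J\le D$. For every $\mathcal C$, it follows that
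$$\mathcal E_{P_\varepsilon}(\mathcal C)+\mathcal E_{P_{-\varepsilon}}(\mathcal C)=2\Lambda_{P_0}(\mathcal C)-(1-2\varepsilon)\kappa_J\ge2\varepsilon\kappa_J.$$
Take $\varepsilon=1/(8\sqrt N)$. The Kullback–Leibler divergence between the two sample laws is at most $4N\varepsilon^2/(\frac14-\varepsilon^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $\varepsilon\kappa_J\gtrsim D/\sqrt N$.

**Step 2: a construction with rare long moves.** A *window* consists of a block $B_k$ and the $r_k\ge1$ ranks adjacent to it on one side.

**Lemma 10.** *Consider disjoint windows indexed by $k\in\mathcal K$ and an integer $M\ge2$, and put $U=\sum_{k\in\mathcal K}r_k\lambda_k$. Assume that*
$$(M-1)r_k\le\lambda_k\ \text{ for all }k\in\mathcal K,\qquad\frac{2M-1}4\sum_{k\in\mathcal K}r_k^2\le\frac{7D}8,\qquad U\ge\frac D{10}.$$
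*Then $\mathcal M\gtrsim\min\big\{U,\ \sqrt{DU\log M/N}+U\log M/N\big\}$.*

*Proof.* Set
$$q=\min\Big\{\frac14,\frac D{8U}\Big\},\qquad\gamma=\frac{\log M}{16N},\qquad\varepsilon=\min\Big\{\frac14,\max\{\sqrt{\gamma q},\gamma\}\Big\}.$$
Then $q+\varepsilon\le1/2$ and $\varepsilon^2\le\gamma(q+\varepsilon)$. Since $q\asymp D/U$, it suffices to prove $\mathcal M\gtrsim\varepsilon U$.

*The distributions.* Identify items with ranks. Partition $[n]$ into *cells*, namely the windows and the remaining singletons. Each cell is permuted within itself, independently of the others. We describe a window whose extra ranks precede $B_k$. In the other case, the construction and the argument are mirrored.

Fix $r_k$ disjoint groups of $M$ items in the window. Call their members *candidates*, and call the other items of the window *fillers*. The unknown parameter *marks* one candidate in each group. In each draw, every candidate $i$ *drops* independently, with probability $q_i=q$ if it is marked and $q_i=q+\varepsilon$ otherwise. The window lists the candidates that did not drop, then the fillers, then the candidates that dropped, each class in uniformly random order. Inside the window,
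$$w_{i,j}=\begin{cases}q_j-q_i&\text{if $i$ and $j$ are candidates,}\\1-2q_i&\text{if $i$ is a candidate and $j$ a filler,}\\0&\text{if $i$ and $j$ are fillers.}\end{cases}\tag{7}$$

Let $y$ be a candidate and $z$ any item of the window. If $x$ is a candidate, then $w_{y,z}-w_{x,z}$ equals $q_x-q_y$ or $2(q_x-q_y)$. If $x$ is a filler, it equals $1-q_y-q_z$ or $1-2q_y$, and both are nonnegative. Items of different cells are ordered deterministically. Hence $w$ is monotone for a ranking $\sigma^*$ that lists, in this window, the marked candidates, then the other candidates, then the fillers. Moreover,
$$w_{y,z}-w_{x,z}\ge\varepsilon\quad\text{for $x,y,z$ in the window, $y$ marked and $x$ not marked.}\tag{8}$$

In $\mathcal C^{\sigma^*}$, the items of the window that are not marked form bucket $k$. Pairs of marked items cost at most $r_k^2/4$ in total. Their pairs with the other candidates cost at most $(M-1)r_k^2/2$, and their pairs with fillers at most $qr_k\lambda_k$. Summing over windows gives $\Lambda_P^*\le7D/8+qU\le D$.

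*Reduction to finding the marks.* Take the output of any estimator. As long as there are $x,y$ with $c(x)<c(y)$ and with the cell of $y$ before that of $x$, exchange them. As in Lemma 2, this terminates and does not increase the distortion. It does not use the marks.

Each cell then carries the labels of its own ranks. In window $k$, exactly $\lambda_k$ items have label $k$, and a set $S_k$ of $r_k$ items have smaller labels. Now exchange each item of $S_k$ that is not marked with a marked item of label $k$. By Lemma 2 and (8), each exchange lowers the distortion by at least $\varepsilon\lambda_k/2$. The excess of the original output is thus at least
$$\frac\varepsilon2\sum_{k\in\mathcal K}\lambda_k\big(r_k-\#\{\text{marked items in }S_k\}\big).\tag{9}$$

*The marks are hard to find.* Choose the marks uniformly and independently, and reveal all drop indicators. Given these indicators, the rankings are independent of the marks. Let $\nu_i$ be the posterior probability that $i$ is marked. By Cauchy–Schwarz,
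$$\sum_{i\in S_k}\nu_i\le\Big(r_k\sum_{\text{groups $g$ of window }k}\ \max_{i\in g}\nu_i\Big)^{1/2}.$$
Let $L_i$ be the likelihood ratio, marked against unmarked, of the $N$ indicators of candidate $i$. Let $\mathbb E_0$ refer to a group with no mark. Since $\nu_i=L_i/\sum_{j\in g}L_j$, Jensen's inequality gives
$$\mathbb E\#\{\text{marked items in }S_k\}\le r_k\sqrt\alpha,\qquad\text{where }\ \alpha=\mathbb E\max_{i\in g}\nu_i=\frac1M\,\mathbb E_0\max_{i\in g}L_i.\tag{10}$$
We have $\mathbb E_0L_i=1$ and
$$\operatorname{Var}_0L_i=\Big(1+\frac{\varepsilon^2}{(q+\varepsilon)(1-q-\varepsilon)}\Big)^N-1\le e^{2N\gamma}-1=M^{1/8}-1\le\frac M8 .$$
Hence $\mathbb E_0\max_iL_i\le1+(\sum_i\operatorname{Var}_0L_i)^{1/2}\le1+M/\sqrt8$, and $\alpha\le\frac12+\frac1{\sqrt8}<0.86$. By (9) and (10), $\mathcal M\gtrsim\varepsilon U$. ∎

**Step 3: choice of the windows.** We always have $W\le\sqrt{ID}$. If $I<D$, then $W\le D$ and Step 1 suffices. Assume from now on that $I\ge D$.

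*Case $D\le4m^2$.* Enlarge each of the $\min(D,K)$ largest blocks $B_k$ by $\lambda_k$ integers on both sides. Scan these blocks by decreasing size, and keep a block if its enlargement is disjoint from those of the blocks already kept. Let $\mathcal K$ index the kept blocks.

Charge each scanned block to a kept block $B_k$ that is at least as large and whose enlargement meets its own. The blocks charged to $B_k$ lie in an interval of $7\lambda_k$ integers, so they contain at most $7\lambda_k^2/2$ inner pairs. Thus
$$V:=\sum_{k\in\mathcal K}\lambda_k^2\ge2I/7 .$$

Take $M=2$, $t=\sqrt{D/(24V)}$ and $r_k=\lceil t\lambda_k\rceil$. Since $t\le1$, we have $r_k\le\lambda_k$. Since $t\lambda_k\le\sqrt{D/24}\le m/2$ and at least $m$ ranks lie outside $B_k$, there is room for $r_k$ ranks on one side of $B_k$. The resulting windows lie in the enlargements, so they are disjoint. Finally,
$$\sum_{k\in\mathcal K}r_k^2\le\#\mathcal K+4t^2V\le\frac{7D}6,\qquad U\ge tV\ge\sqrt{\frac{DI}{84}}\ge\frac{\max(D,W)}{10}.$$
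Lemma 10 gives $\mathcal M\gtrsim\sqrt{DW/N}+W/N$.

*Case $D>4m^2$.* As $D\le\kappa\le mn$, we have $n>4m$. Use a single window, on the largest block, with $r=\lceil m/2\rceil$ and $M=\lfloor D/m^2\rfloor$. Then
$$(M-1)r\le n-m,\qquad\frac{2M-1}4r^2\le\frac D2,\qquad U\ge\frac{3mn}8\ge\frac{3\kappa}8\ge\frac{3D}8 .$$
With $y=\sqrt D/m>2$, we have $M\ge y^2-1\ge1+y$. Since $\sqrt I\le n$, this gives $U\log M\ge3W/8$. Lemma 10 yields $\mathcal M\gtrsim\min\{\kappa,\sqrt{DW/N}+W/N\}$.

In both cases, combining with Step 1 gives $\mathcal M\gtrsim\psi_N(D)$.

**Step 4: transitivity.** We used finitely many distributions $P$, each with a matrix monotone for some $\sigma^*$. For $\zeta\in(0,1)$, the mixture $(1-\zeta)P+\zeta\delta_{\sigma^*}$ is strictly and strongly stochastically transitive, and its optimal distortion is at most $D$. The risk of any fixed estimator is continuous in $P$. Letting $\zeta\to0$ proves the last assertion. ∎

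### Proof of Theorem 5

**Upper bound.** Let $Y=\max_{\mathcal C\in\mathbf C_\lambda}(\Lambda_P-\widehat\Lambda_N)(\mathcal C)$. For $t>0$, convexity gives $e^{tY/\kappa}\le\kappa^{-1}\sum_ue^{t\xi_u}$. Hoeffding's lemma gives $\mathbb Ee^{t\xi_u}\le e^{t^2/(8N)}$. Therefore
$$\frac{t\,\mathbb EY}\kappa\le\log\frac{n^2}\kappa+\frac{t^2}{8N}.$$
Optimizing in $t$ and using $n^2/\kappa\le2n/m$, we get $\mathbb EY\le\kappa\sqrt{\log(2n/m)/(2N)}$.

For an optimal $\mathcal C^*$, we have $\mathcal E_P(\widehat{\mathcal C})\le Y-(\Lambda_P-\widehat\Lambda_N)(\mathcal C^*)$. The right-hand side has mean $\mathbb EY$, and it moves by at most $2\kappa/N$ when one observation changes. McDiarmid's inequality gives the deviation bound.

**Lower bound.** Fix $\zeta\in(0,1)$, and put
$$M=\Big\lfloor\frac{n/m}{\log(n/m)}\Big\rfloor,\qquad\varepsilon=(1-\zeta)\sqrt{\frac{\log M}{2N}}.$$
Then $\varepsilon\to0$ and $mM=o(n)$. Let $m_1$ be the number of ranks before the largest block. Use the dropping mechanism of Lemma 10 on the whole of $[n]$, with $m$ groups of $M$ candidates. Unmarked candidates drop with probability $1/2$. The marked candidate drops with probability $\frac12-\varepsilon$ in $m_1$ of the groups, and with probability $\frac12+\varepsilon$ in the others.

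Put $v_i=\frac12-q_i$ for candidates and $v_i=0$ for fillers. By (7), all entries of $w$ are at most $2\varepsilon$ in absolute value, and $w_{i,j}=2v_i$ whenever $j$ is a filler. For $\mathcal C\in\mathbf C_\lambda$, let $A$ and $A'$ be the sets of items before and after the largest bucket. That bucket contains at least $n-m-mM$ fillers, so, uniformly in $\mathcal C$,
$$G_w(\mathcal C)=2n\Big(\sum_{i\in A}v_i-\sum_{i\in A'}v_i\Big)+O(m^2M\varepsilon).$$
Comparing with a bucket order that puts every marked item on its proper side, we obtain
$$\mathcal E_P(\mathcal C)\ge n\varepsilon\big(m-\#\{\text{marked items in }A\cup A'\}\big)-o(mn\varepsilon).$$

By the argument for (10), the expected number of marked items in $A\cup A'$ is at most $m\sqrt\alpha$. By symmetry, $\alpha$ is the same for the two kinds of groups. Truncating the likelihood ratios at $M^{1-\zeta}$ gives
$$\alpha\le M^{-\zeta}+\mathbb P\{\log L_i>(1-\zeta)\log M\mid i\text{ is marked}\}.$$
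For a marked item, $\log L_i$ has mean $(2+o(1))N\varepsilon^2=((1-\zeta)^2+o(1))\log M$ and variance $O(\log M)$. Chebyshev's inequality shows that $\alpha\to0$.

Hence $\mathcal M_N(\lambda,\kappa)\ge(1-o(1))mn\varepsilon$. We conclude by using $\kappa\le mn$ and $\log M\sim\log(n/m)$, and letting $\zeta\to0$. ∎

### Proof of Proposition 6

Let $g$ be an independent standard Gaussian variable. By Hoeffding's lemma,
$$\mathbb Ee^{N\xi_u^2}=\mathbb Ee^{\sqrt{2N}g\xi_u}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
By Markov's inequality, $\sum_{i<j}\exp(N\xi_{(i,j)}^2)\le n^2/\delta$ with probability at least $1-\delta$. On this event, the convexity of $x\mapsto e^{Nx^2}$ gives, for all bucket orders with at least two buckets,
$$\exp\big(N(\Lambda_P-\widehat\Lambda_N)(\mathcal C)^2/\kappa_{\mathcal C}^2\big)\le n^2/(\kappa_{\mathcal C}\delta).$$
Thus $|\Lambda_P-\widehat\Lambda_N|\le\operatorname{pen}$ on $\mathbf F$, and the result follows from the definition of $\widetilde{\mathcal C}$. ∎

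### Proof of Theorem 7

**(i)** Rename the items so that $w$ is monotone for ${\rm id}$, and let $\mathcal C^*=(B_1,\dots,B_K)$.

The matrix $w'_{i,j}=w_{i,j}-2h\operatorname{sgn}(j-i)$ is also monotone for ${\rm id}$. Indeed, let $y<x$. If $z\notin[y,x]$, then $w'_{y,z}-w'_{x,z}=w_{y,z}-w_{x,z}$. If $z\in[y,x]$, then $w'_{y,z}\ge0\ge w'_{x,z}$. Since $G_w(\mathcal C)=G_{w'}(\mathcal C)+2h(\kappa-2d({\rm id},\mathcal C))$, Lemma 2 yields
$$\mathcal E_P(\mathcal C)\ge2h\,d({\rm id},\mathcal C).\tag{11}$$

Let $b_k(i)=\operatorname{dist}(i,B_k)+\operatorname{dist}(i,[n]\setminus B_k)$. For each $k$, this function has positive integer values, each taken at most four times. Define the weights
$$\omega_i=\min\{1,\min_kb_k(i)/\lambda_k\},\qquad\omega_{i,j}=\min(\omega_i,\omega_j).$$
For $v<1$, at most $4vn$ items have $\omega_i\le v$. So, for every $v>0$, at most $4vn^2$ unordered pairs have weight $\le v$. The $t$-th smallest pair weight is therefore at least $t/(4n^2)$.

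Call a pair *changed* if its relation (before, tied or after) differs in $\widehat{\mathcal C}$ and $\mathcal C^*$. At most $d({\rm id},\widehat{\mathcal C})$ pairs are reversed. Any other changed pair either lies in some $B_k$ and has an endpoint $i\notin\widehat{\mathcal C}_k$, or lies in some $\widehat{\mathcal C}_k$ and has an endpoint $i\notin B_k$.

A given couple $(k,i)$ accounts for at most $\lambda_k$ such pairs, of total weight at most $b_k(i)\le\operatorname{dist}(i,B_{\widehat c(i)})$. Each item occurs in at most two couples. By Lemma 1, the changed pairs have total weight at most $5d({\rm id},\widehat{\mathcal C})$. With (11) and the minimality of $\widehat{\mathcal C}$, this gives
$$\frac{2h}5\sum_{\text{changed}}\omega_{i,j}\le\mathcal E_P(\widehat{\mathcal C})\le2\sum_{\text{changed}}|\xi_{(i,j)}|.$$
Subtracting the lower bound from twice the upper bound, we obtain
$$\mathcal E_P(\widehat{\mathcal C})\le\sum_{i<j}\Big(4|\xi_{(i,j)}|-\frac{2h}5\omega_{i,j}\Big)_+ .$$

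Let $q=\log(e/\delta)$, $a=h/(10n^2)$ and $b=\max_u\|4\xi_u\|_{L^{3q}}$. Hoeffding's inequality gives $b\lesssim\sqrt{q/N}$. For $y\ge0$ and $x>0$, we have $(y-x)_+\le\min(y,y^3/x^2)$. By Minkowski's inequality,
$$\|\mathcal E_P(\widehat{\mathcal C})\|_{L^q}\le\sum_{t\ge1}\min\Big\{b,\frac{b^3}{a^2t^2}\Big\}\le\frac{2b^2}a\lesssim\frac{qn^2}{hN}.$$
By Markov's inequality, the excess exceeds $e$ times this norm with probability at most $e^{-q}\le\delta$.

**(ii)** Put $t=n/2$. Let $\tau$ reverse each of the two blocks, let $\bar\tau=n+1-\tau$, and take
$$P=2h\,\delta_{\rm id}+(\tfrac12-h)(\delta_\tau+\delta_{\bar\tau}).$$
Then $p_{i,j}=\frac12+h$ for all $i<j$, so the assumptions of (i) hold.

Let $N_0$ count the observations equal to ${\rm id}$. Let $S$ be the number equal to $\bar\tau$ minus the number equal to $\tau$. The variable $S$ is symmetric, with $\mathbb ES^2\ge N/2$ and $\mathbb ES^4\le\mathbb ES^2+3(\mathbb ES^2)^2\le5(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{S\ge\sqrt N/2\}\ge1/40$, and Markov's inequality gives $\mathbb P\{N_0>160hN\}\le1/80$. With probability at least $1/80$, we thus have both $S\ge\sqrt N/2$ and $N_0\le160hN$. We work on this event.

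With two buckets, $d(\sigma,\mathcal C)=\sum_{i\in\mathcal C_1}\sigma(i)-t(t+1)/2$. So $\widehat{\mathcal C}_1$ consists of $t$ items of smallest total rank. Let $r=\lfloor n/(1280h\sqrt N)\rfloor$, which lies in $[1,n/4]$. For $1\le x\le r$, the total rank of item $t+x$ minus that of item $t+1-x$ is
$$N_0(2x-1)-S(n+1-2x)<320hNr-n\sqrt N/4\le0 .$$
At least one of these two items is therefore misplaced. In all, at least $r$ items are misplaced, equally many in each direction, so $d({\rm id},\widehat{\mathcal C})\ge r^2/4$. By (11), $\mathcal E_P(\widehat{\mathcal C})\ge hr^2/2\gtrsim n^2/(hN)$. ∎
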